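\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{On graphs with Lov\'asz theta near two and\\ polynomially large tracial Haemers bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
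\maketitle

\begin{abstract}
We show that the tracial Haemers bound of Gao, Gribling and Li is not bounded by any function of the Lov\'asz theta function. For every fixed $0<\eps\le 1$ and all sufficiently large $n$, we construct an $n$-vertex graph with theta function at most $2+\eps$ and tracial Haemers bound at least $n^{c\eps^2}$, where $c>0$ is an absolute constant. The same lower bound holds for its fractional Haemers bound over every field, for its tracial rank, and for the commuting quantum chromatic number of its complement. Haviv had obtained bounded theta function together with polynomial Haemers bound in positive characteristic, using graphs whose Haemers bound over $\C$ is logarithmic.

We also determine the order of the tracial Haemers bound on complements of binary Hamming graphs. For fixed $\eta>0$, length $m$ and even distance $d$ with $m/2\le d\le(1-\eta)m$, it is linear in $m$. Consequently the quantum and commuting quantum chromatic numbers of these Hamming graphs are linear in $m$ as well.
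\end{abstract}

\section{Introduction}

\subsection{Chromatic number from nonlocal games}

In the coloring game for a graph $X$, a referee hands one vertex to Alice and one to Bob. Without communicating, each of them names a color from a fixed palette. They win if
\begin{itemize}
\item equal vertices receive equal colors, and
\item adjacent vertices receive different colors.
\end{itemize}
For classical players, the smallest palette with which they can always win has size $\chi(X)$. Finite-dimensional entanglement gives the quantum chromatic number $\chi_q(X)$~\cite{CMN}, and commuting measurements on an arbitrary Hilbert space give the commuting quantum chromatic number $\chi_{qc}(X)$~\cite{PSS}.

In zero-error information theory these parameters are evaluated on the complement of a confusability graph $G$, and we write $\overline\chi_{qc}(G)=\chi_{qc}(\overline G)$, and so on. A companion game, in which the players claim to have an independent set, defines the commuting quantum independence number. Its growth rate under strong powers is the commuting quantum Shannon capacity $\Theta_{qc}(G)$~\cite{GGL}. With $\Theta(G)$ the ordinary Shannon capacity, we have
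\[
\Theta(G)\le\Theta_{qc}(G)\le\overline\chi_{qc}(G)\le\overline\chi_q(G)\le\overline\chi(G).
\]

\subsection{Tracial Haemers bound: motivation and bounds}

A parameter lying between $\Theta_{qc}$ and $\overline\chi_{qc}$ limits what the players can do in both games. The Lov\'asz theta function $\vartheta$~\cite{Lov} is one such parameter. Another comes from the rank bound $\cH(G;\F)$ of Haemers~\cite{Hae} and its fractional version $\cH_f(G;\F)\le\cH(G;\F)$~\cite{Bla,BC}. Gao, Gribling and Li~\cite{GGL} replaced the subspaces in the definition of $\cH_f(G;\C)$ by projections in a von Neumann algebra with a trace. They proved that the resulting \emph{tracial Haemers bound} $\cH_{tr}$ belongs, like $\vartheta$, to the commuting quantum version of Zuiddam's asymptotic spectrum of graphs~\cite{Zui}. Let $\overline\xi_f$ be the projective rank~\cite{MR} and $\overline\xi_{tr}$ the tracial rank~\cite{PSS}, both of the complement, and let $\overline\chi_{qc,\infty}$ be the growth rate of $\overline\chi_{qc}$ under strong powers. The following relations can be found in~\cite{GGL}:
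\begin{equation}\label{eq:chain}
\begin{gathered}
\Theta_{qc}(G)\ \le\ \vartheta(G),\ \cH_{tr}(G)\ \le\ \overline\xi_{tr}(G)\ \le\ \overline\chi_{qc,\infty}(G)\ \le\ \overline\chi_{qc}(G),\\
\cH_{tr}(G)\ \le\ \cH_f(G;\C),\ \overline\xi_{tr}(G)\ \le\ \overline\xi_f(G).
\end{gathered}
\end{equation}

Thus $\cH_{tr}$ is the smallest of the rank parameters in \eqref{eq:chain}, and one may ask how far the choice of an arbitrary von Neumann algebra can bring it down. It does not always reach $\vartheta$, because $\cH_{tr}(C_5)=5/2>\sqrt5$~\cite[Section~4.1]{GGL}. Strong powers enlarge this gap, but they enlarge $\vartheta$ too. They leave open an inequality such as $\cH_{tr}\le\vartheta^2$. In this paper we rule out every inequality of the form $\cH_{tr}\le f(\vartheta)$.

\subsection{Graphs with bounded theta function: known and new results}

The closest earlier work is due to Haviv~\cite[Theorem~1.1]{Hav}. For every prime $p$, he constructed $n$-vertex graphs with $\vartheta(G)$ bounded in terms of $p$ and $\cH(G;\F_p)\ge n^{\Omega_p(1)}$. These graphs do not work in characteristic zero, for a general reason. A bound $\vartheta(G)\le t$ amounts to a \emph{strict vector coloring}: unit vectors whose inner product equals $-1/(t-1)$ on every edge of $\overline G$~\cite{KMS}. If the vectors lie in $\R^m$, appending a constant coordinate makes them orthogonal on those edges, and so $\cH(G;\C)\le m+1$. Haviv's graphs have $m=O(\log n)$.

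Two related results avoid this obstacle by asking for less. If the inner products need only be \emph{at most} $-1/2$, then polynomial lower bounds hold over all finite fields at once, by work of Haviv~\cite[Theorem~1.3]{Hav} and of Golovnev and Haviv~\cite[Theorem~1.12]{GH}. Such vectors certify the non-strict vector chromatic number, which is a lower bound on $\vartheta$. Separately, topological methods give logarithmic lower bounds on the orthogonal rank of Kneser graphs with fractional chromatic number close to $2$~\cite{HavTop}. On the complements of those graphs, $\cH_f$ and $\cH_{tr}$ are also close to $2$.

Our main result (Theorem~\ref{thm:main}) gives, for every $0<\eps\le1$ and all $n$ sufficiently large in terms of $\eps$, an explicit $n$-vertex graph $G$ with
\[
\vartheta(G)\le2+\eps,\qquad \cH_{tr}(G)\ge n^{c\eps^2},\qquad \cH_f(G;\F)\ge n^{c\eps^2}\ \text{ for every field }\F,
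\]
where $c=10^{-5}$. On these graphs the capacity $\Theta_{qc}$ is at most $2+\eps$, while no von Neumann algebra brings the tracial Haemers bound below a power of $n$. To our knowledge the polynomial lower bound is new even for the ordinary Haemers bound over $\R$. The constant $2$ is optimal. We do not determine the optimal dependence of the exponent on $\eps$ (Remark~\ref{rem:sharp}).

Our second result concerns the Hamming graph $H(m,d)$, in which two words of $\{0,1\}^m$ are adjacent when their distance is exactly $d$. It is bipartite for odd $d$. For even $d>m/2$, the known bounds are
\[
\frac{2d}{2d-m}\le\chi_q(H(m,d))\le 2d;
\]
see Ning, Koolen and Zhang~\cite[Section~1.3]{NKZ} and the references there. When $d/m>1/2$ is fixed, the left side is constant and the right side is linear in $m$. We prove (Theorem~\ref{thm:hamming}) that the upper bound has the correct order. For fixed $0<\eta\le1/2$, sufficiently large $m$, and every even $d$ with $m/2\le d\le(1-\eta)m$,
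\[
\frac{\eta m}{100}\le\cH_{tr}\big(\overline{H(m,d)}\big)\le\chi_{qc}(H(m,d))\le\chi_q(H(m,d))\le2d.
\]

As in~\cite{LS,Hav,GH}, our lower bounds come from a low-rank matrix that fits the complement graph. We start from the matrix of~\cite{Hav,GH}, whose off-diagonal entries occupy many nearly antipodal distances, and move all these entries to a single distance. Tensoring a distance class with minus the adjacency matrix of a large regular simplex increases its distance, and this tensor factor differs from the identity by a matrix of rank one. However, using a new simplex for each class takes so many vertices that the resulting lower bound is only $\exp(\Omega(\sqrt{\log n}))$. The main step is to realize all the required shifts on one code of polynomial size. For this we prove an interpolation result: on $\{0,1\}^{100k}$, a multilinear polynomial of degree less than $k$ is determined by its values on $k$ consecutive level sets of $\sum_i ix_i$, anywhere in a range of order $k^2$ levels.

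\medskip
Section~\ref{sec:pre} fixes notation and gives the rank criterion. Section~\ref{sec:shift} contains the interpolation result and the code that shifts distances. Section~\ref{sec:main} proves the polynomial lower bound, and Section~\ref{sec:hamming} treats Hamming graphs.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and facts about graphs and codes}

Graphs are finite and simple, $[r]=\{1,\dots,r\}$, and $\be_i$ denotes a standard basis vector. We write $N_{\overline G}(g)$ for the set of neighbors of $g$ in $\overline G$. An \emph{orthonormal representation} of $G$ assigns real unit vectors $u_g$ to the vertices, with $u_g\perp u_{g'}$ for $\{g,g'\}\in E(\overline G)$. Its dimension is an upper bound on $\overline\xi_f(G)$. The number $\vartheta(G)$ is the minimum of $\max_g\langle z,u_g\rangle^{-2}$ over all orthonormal representations and unit vectors $z$.

A \emph{code} of length $m$ is a nonempty set $V\subseteq\{0,1\}^m$ with the Hamming distance $\dist$. The product of two codes is a code by concatenation, so lengths and distances add. For $d\ge1$, let $G_d(V)$ be the graph on $V$ in which distinct words are adjacent unless their distance is exactly $d$. It is an induced subgraph of $\overline{H(m,d)}$. The following upper bounds are standard.

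\begin{lemma}\label{lem:upper}
Let $V$ be a code of length $m\le2d$. Then $\overline\xi_f(G_d(V))\le m+1$. If $m<2d$, then also $\vartheta(G_d(V))\le 2d/(2d-m)$.
\end{lemma}
\begin{proof}
The vectors $u_x=(2d)^{-1/2}\big((-1)^{x_1},\dots,(-1)^{x_m},\sqrt{2d-m}\big)$ satisfy $\langle u_x,u_y\rangle=1-\dist(x,y)/d$. Hence they form an orthonormal representation in $\R^{m+1}$. For the second claim take $z=\be_{m+1}$.
\end{proof}

\subsection{Notation and facts about Haemers bounds}

A $(p,q)$-\emph{subspace representation} of $G$ over a field $\F$ is a family of $q$-dimensional subspaces $S_g\subseteq\F^p$ with
\[
S_g\cap\sum_{g'\in N_{\overline G}(g)}S_{g'}=\{0\}\qquad\text{for all }g\in V(G).
\]
The infimum of $p/q$ over these representations is $\cH_f(G;\F)$~\cite{BC}.

\begin{definition}[\cite{GGL}]
Let $\cM$ be a von Neumann algebra with a normal tracial state $\tau$. Projections $E_g\in\cM$ form a \emph{$\lambda$-tracial subspace representation} of $G$ if
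\[
\tau(E_g)=\frac1\lambda\quad\text{and}\quad E_g\wedge\bigvee_{g'\in N_{\overline G}(g)}E_{g'}=0\qquad\text{for all }g\in V(G).
\]
The infimum of $\lambda$ over all choices of $\cM$, $\tau$ and $(E_g)$ is $\cH_{tr}(G)$.
\end{definition}

Representations restrict to induced subgraphs. So a lower bound on $\cH_f$ or $\cH_{tr}$ for an induced subgraph of $G$ also holds for $G$.

We need one fact about von Neumann algebras. For an element $Y$, the projection onto $(\ker Y)^\perp$ and the projection onto the closed range of $Y$ belong to the algebra and are Murray--von Neumann equivalent~\cite[Proposition~6.1.6]{KR}. In particular, they have the same trace.

\subsection{A rank criterion}

The next proposition is a version of the well-known inequality $\cH(G;\F)\cH(\overline G;\F)\ge n$ (see~\cite{Pee,LS}). It can be deduced from the multiplicativity theorems of~\cite{BC,GGL}, but a direct proof is short.

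\begin{proposition}\label{prop:criterion}
Let $G$ have $n$ vertices, and let $A$ be an $n\times n$ matrix over $\F$ with $A_{g,g'}=0$ unless $\{g,g'\}\in E(\overline G)$. Then $\cH_f(G;\F)\ge n/\rank(I-A)$. If $\F=\C$, then also $\cH_{tr}(G)\ge n/\rank(I-A)$.
\end{proposition}
\begin{proof}
Let $\F=\C$, and let $(E_g)$ be a $\lambda$-tracial subspace representation in $\cM\subseteq B(\mathcal K)$. In $M_n(\C)\otimes\cM$, put
\[
E=\sum_g\be_g\be_g^*\otimes E_g,\qquad Y=\big((I-A)\otimes I\big)E.
\]
Suppose that $Y\xi=0$ for some $\xi=(\xi_g)\in\mathcal K^n$. Then for every $g$,
\[
E_g\xi_g=\sum_{g'\in N_{\overline G}(g)}A_{g,g'}E_{g'}\xi_{g'}.
\]
This vector lies in the range of $E_g$ and in the range of $\bigvee_{g'\in N_{\overline G}(g)}E_{g'}$, so it is zero. Hence $\ker Y=\ker E$, and $E$ is the projection onto $(\ker Y)^\perp$. The range of $Y$ lies in that of $R\otimes I$, where $R$ is the projection onto the range of $I-A$. Therefore
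\[
\frac n\lambda=(\Tr\otimes\tau)(E)\le(\Tr\otimes\tau)(R\otimes I)=\rank(I-A).
\]

For a $(p,q)$-subspace representation over any field, the same argument shows that $(I-A)\otimes I_p$ is injective on $\bigoplus_gS_g$. Thus $nq\le p\rank(I-A)$.
\end{proof}

\section{Matrices supported at a single distance}\label{sec:shift}

In this section $\F$ is an arbitrary field. The matrices we construct may depend on $\F$, but the codes and the distances do not.

\subsection{Definition and examples}

\begin{definition}
A \emph{matrix on} a code $V$ is an element $A\in\F^{V\times V}$. It is \emph{supported at distance $d$} if $A_{x,y}=0$ whenever $\dist(x,y)\ne d$. The \emph{defect} of a matrix $A$ on $V$ is
\[
\delta(A)=\frac{\rank(I-A)}{|V|}.
\]
\end{definition}

Proposition~\ref{prop:criterion} now reads as follows.

\begin{corollary}\label{cor:defect}
If a matrix $A$ on $V$ is supported at distance $d\ge1$, then $\cH_f(G_d(V);\F)\ge1/\delta(A)$. If $\F=\C$, then also $\cH_{tr}(G_d(V))\ge1/\delta(A)$.
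\end{corollary}

\begin{example}\label{ex:simplex}
Suppose that any two distinct words of $V$ are at distance $d$, and let $J$ be the all-ones matrix. Then $I-J$ is supported at distance $d$ and has defect $1/|V|$. On any code, $I$ is supported at distance $0$ and has defect $0$.
\end{example}

Matrices of small defect let us bring several distance classes to a common distance.

\begin{lemma}\label{lem:align}
Let $A=\sum_jA_j$ be a finite sum of matrices on $V$, where $A_j$ is supported at distance $d_j$. For each $j$, let $B_j$ be a matrix on a code $W$, supported at distance $d-d_j$. Then $A'=\sum_jA_j\otimes B_j$ is a matrix on $V\times W$ supported at distance $d$, and
\[
\delta(A')\le\delta(A)+\sum_j\delta(B_j).
\]
\end{lemma}
\begin{proof}
The first claim holds because distances add. The second follows by taking ranks in
\[
I-A'=(I-A)\otimes I+\sum_jA_j\otimes(I-B_j).\qedhere
\]
\end{proof}

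To apply this lemma economically, we need a single small code $W$ that carries matrices of small defect at many different distances.

\subsection{Interpolation on consecutive level sets}

Fix an integer $k\ge1$ and put $r=100k$. For $x\in\Z^r$, let $w(x)=\sum_{i=1}^r ix_i$. A \emph{move} is a vector $b\in\{0,1,-1\}^r$ with at most four nonzero entries and $w(b)=1$. We first record two additive properties of dense subsets of $[r]$. The second is a variant of the standard fact that Freiman homomorphisms on very dense subsets of an interval are affine.

\begin{lemma}\label{lem:dense}
Let $U\subseteq[r]$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $|[r]\setminus U|\le20k$, then every integer in $[r/2,3r/2]$ is a sum of two distinct elements of $U$.
\item If $|[r]\setminus U|\le4k$, then the moves with support in $U$ generate the group $\Z^U$.
\end{enumerate}
\end{lemma}
\begin{proof}
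(i) An integer in $[r/2,3r/2]$ is the sum of at least $r/4-1=25k-1$ different two-element subsets of $[r]$. These subsets are pairwise disjoint, so one of them lies in $U$.

(ii) Let $\Lambda$ be the group generated by the moves with support in $U$. We show by induction on $t$ that
\[
\be_{i+t}-\be_i\in\Lambda\qquad\text{whenever }i,i+t\in U\text{ and }1\le t\le r/2.
\]
For $t=1$ this vector is a move. For $t\ge2$, choose $j\in[r-t+1]$ such that $j$ and $j+t-1$ both lie in $U\setminus\{i,i+t\}$. This is possible because there are more than $50k$ candidates and at most $2(4k+2)$ are excluded. The vector
\[
(\be_{i+t}-\be_i)-(\be_{j+t-1}-\be_j)
\]
is a move, and its second bracket lies in $\Lambda$ by induction. This proves the claim.

Consecutive elements of $U$ differ by at most $4k+1\le r/2$. Hence all $\be_i$ with $i\in U$ have the same class modulo $\Lambda$. Take $i\in U$ with $i>r/2$, and use (i) to write $i-1=j+j'$ with distinct $j,j'\in U$. Then $\be_i-\be_j-\be_{j'}$ is a move, so the common class is zero.
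\end{proof}

\begin{proposition}\label{prop:interpolation}
Let $D$ be an integer with $500k^2\le D\le800k^2$, and let
\[
Z_D=\{x\in\{0,1\}^r:\ D\le w(x)<D+k\}.
\]
If a multilinear polynomial $f\in\F[x_1,\dots,x_r]$ of degree less than $k$ vanishes on $Z_D$, then $f=0$.
\end{proposition}
\begin{proof}
Suppose that $f\neq0$ has degree $\ell<k$. For $b\in\Z^r$, the operator $\Delta_bf(x)=f(x+b)-f(x)$ lowers the degree. Hence
\begin{equation}\label{eq:Phi}
\Phi(b_1,\dots,b_\ell)=\Delta_{b_1}\cdots\Delta_{b_\ell}f(x)=\sum_{S\subseteq[\ell]}(-1)^{\ell-|S|}f\Big(x+\sum_{j\in S}b_j\Big)
\end{equation}
does not depend on $x$. Since $\Delta_{b+b'}=\Delta_b+\Delta_{b'}+\Delta_b\Delta_{b'}$, the function $\Phi$ is additive in each argument. For distinct $i_1,\dots,i_\ell$, the value $\Phi(\be_{i_1},\dots,\be_{i_\ell})$ is the coefficient of $x_{i_1}\cdots x_{i_\ell}$ in $f$. We will show that all these coefficients vanish, which contradicts the definition of $\ell$.

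We first prove that $\Phi(b_1,\dots,b_\ell)=0$ when the $b_j$ are moves with pairwise disjoint supports. To this end we construct a suitable $x\in\{0,1\}^r$ with $w(x)=D$. Note that $5kr\le D\le8kr$. Set $x_i=1$ where some $b_j$ has entry $-1$, and $x_i=0$ where some $b_j$ has entry $1$. This assigns at most $4k$ coordinates, and the weight still missing is at least $D-4kr\ge r/2$.

As long as the missing weight exceeds $3r/2$, set $x_i=1$ for an unassigned $i>r/2$. Each step leaves a missing weight greater than $r/2$, and there are at most $2D/r\le16k$ steps. Thus at most $20k$ coordinates are ever assigned, and a suitable $i$ is always available. The missing weight now lies in $[r/2,3r/2]$. By Lemma~\ref{lem:dense}(i), two further coordinates supply it exactly. Set the remaining coordinates to $0$. Every point $x+\sum_{j\in S}b_j$ lies in $\{0,1\}^r$ and has weight $D+|S|<D+k$. So every term in \eqref{eq:Phi} vanishes. This argument includes the case $\ell=0$.

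Next we prove by induction on $j\in\{0,\dots,\ell\}$ that
\[
\Phi(\be_{i_1},\dots,\be_{i_j},b_{j+1},\dots,b_\ell)=0
\]
whenever $b_{j+1},\dots,b_\ell$ are moves and all $\ell$ arguments have pairwise disjoint supports. We have just treated $j=0$. For $j\ge1$, fix all arguments except the $j$-th, and let $U$ be the complement of the union of their supports. Then $i_j\in U$ and $|[r]\setminus U|\le4k$. As a function of its $j$-th argument, $\Phi$ is additive and, by induction, vanishes on all moves with support in $U$. By Lemma~\ref{lem:dense}(ii), it vanishes on $\be_{i_j}$. The case $j=\ell$ gives the contradiction.
\end{proof}

\subsection{Many distances on a small code}

We now construct a code with $2^{O(k)}$ words that carries matrices of exponentially small defect at more than $300k^2$ equally spaced distances. Proposition~\ref{prop:interpolation} confines each matrix to $k$ consecutive distances, and a two-dimensional Reed--Solomon code brings these together.

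\begin{proposition}\label{prop:shift}
Let $k\ge10$ and $u=2^{k-1}$. There are a code $W$ of length at most $10100uk^2$ with $|W|=2^{1002k}$, and an integer $0<D_0\le501k^2$, with the following property. For every field and every integer $0\le s\le300k^2$, there is a matrix $B_s$ on $W$, supported at distance $u(D_0+s)$, with
\[
\delta(B_s)\le(k+1)2^{-k}.
\]
\end{proposition}
\begin{proof}
The Hadamard code of length $2u=2^k$ has $2^k$ words at pairwise distance $u$. Given an alphabet $\Sigma$ of size at most $2^k$, assign distinct Hadamard words to its symbols. Encode $y\in\Sigma^t$ by writing the word of $y_i$ exactly $i$ times, for $i=1,\dots,t$. The encoding has length $ut(t+1)$, and the encodings of $y$ and $y'$ are at distance
\begin{equation}\label{eq:weighted}
u\sum_{i:\,y_i\ne y_i'}i.
\end{equation}
We identify sets of words over $\Sigma$ with their encodings, and take $W=W_1\times W_2$ as follows.

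\emph{The first factor.} Let $r=100k$, $K=2^{10}$ and $W_1=[K]^r$. Let $J_i$ be the matrix on $W_1$ that acts as the $K\times K$ all-ones matrix on the $i$-th tensor factor and as the identity on the others. For $S,T\subseteq[r]$, put
\[
J_T=\prod_{i\in T}J_i,\qquad M_S=\prod_{i\in S}(I-J_i)=\sum_{T\subseteq S}(-1)^{|T|}J_T.
\]
The entry $(M_S)_{y,y'}$ vanishes unless $y$ and $y'$ differ exactly on $S$. Identifying $S$ with its indicator vector, we see from \eqref{eq:weighted} that $M_S$ is supported at distance $uw(S)$.

Let $D=500k^2+s$. By Proposition~\ref{prop:interpolation}, the evaluations at the points of $Z_D$ span the dual of the space of multilinear polynomials of degree less than $k$. So there are $c_S\in\F$ with $f(0)=\sum_{S\in Z_D}c_Sf(S)$ for all such polynomials $f$. Applied to monomials, this gives
\[
\sum_{S\in Z_D:\,S\supseteq T}c_S=
\begin{cases}1&\text{if }T=\emptyset,\\0&\text{if }0<|T|<k.\end{cases}
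\]
Let $A=\sum_{S\in Z_D}c_SM_S$. Then $I-A$ is a linear combination of the matrices $J_T$ with $|T|\ge k$. Its range therefore lies in the sum of the ranges of the $J_T$ with $|T|=k$, each of which has dimension $K^{r-k}$. Hence
\[
\delta(A)\le\binom rkK^{-k}\le\Big(\frac{100e}{K}\Big)^k\le2^{-k}.
\]
Grouping the sets $S$ by weight, we write $A=\sum_{j=1}^kA_j$ with $A_j$ supported at distance $u(D+j-1)$.

\emph{The second factor.} Let $\Sigma$ be the field with $2^k$ elements, used only as an alphabet and unrelated to $\F$. Choose distinct $\gamma_1,\dots,\gamma_k\in\Sigma$, and let
\[
W_2=\{(\alpha+\gamma_1\beta,\dots,\alpha+\gamma_k\beta):\ \alpha,\beta\in\Sigma\}.
\]
This set has $2^{2k}$ words, and two distinct words agree in at most one position. Let $R_j$ be the $0/1$ matrix on $W_2$ that indicates agreement in position $j$. It consists of $2^k$ all-ones diagonal blocks, so it has rank $2^k$ over $\F$. Put $\kappa=k(k+1)/2$. By \eqref{eq:weighted}, the matrix $I-R_j$ is supported at distance $u(\kappa-j)$, and its defect is $2^{-k}$.

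By Lemma~\ref{lem:align}, the matrix $B_s=\sum_{j=1}^kA_j\otimes(I-R_j)$ is supported at distance $u(D+\kappa-1)$ and has defect at most $(k+1)2^{-k}$. So we may take $D_0=500k^2+\kappa-1$. Finally, $|W|=2^{1000k}2^{2k}$, and the length of $W$ is $ur(r+1)+uk(k+1)\le10100uk^2$.
\end{proof}

\section{Polynomial lower bound on the tracial Haemers bound}\label{sec:main}

\subsection{A single nearly antipodal distance}

The distances in Proposition~\ref{prop:shift} are small compared with the length, whereas Lemma~\ref{lem:upper} gives $\vartheta$ close to $2$ only when the distance is close to the length. The next lemma supplies large distances, though many of them. It is the polynomial construction of Haviv~\cite{Hav} and Golovnev and Haviv~\cite{GH}, written for words of even weight in place of sets of a fixed size.

\begin{lemma}\label{lem:antipodal}
Let $1\le L\le h$ be integers, and let $V_0$ be the set of words of even weight in $\{0,1\}^{2h}$. Over every field there is a matrix $A=\sum_{j=0}^{L-1}A_j$ on $V_0$ such that $A_j$ is supported at distance $2h-2j$ and $\delta(A)\le2e^{-L^2/h}$.
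\end{lemma}
\begin{proof}
Distances in $V_0$ are even, so
\[
N_{x,y}=(-1)^{h-L}\binom{\dist(x,y)/2-1}{h-L}
\]
defines an integer matrix. Its diagonal entries are $1$, and $N_{x,y}=0$ when $2\le\dist(x,y)\le2h-2L$. Thus $A=I-N$ has the required form.

For fixed $y$, the distance $\dist(x,y)$ is an affine function of $x$. Each column of $N$ is therefore given by a rational multilinear polynomial of degree at most $h-L$. By Hoeffding's inequality, the rank of $N$ over $\mathbb Q$ is at most
\[
\sum_{i\le h-L}\binom{2h}{i}\le2^{2h}e^{-L^2/h}=2e^{-L^2/h}|V_0|.
\]
The rank of an integer matrix over any field is at most its rank over $\mathbb Q$.
\end{proof}

We combine this matrix with the shifts from Section~\ref{sec:shift}.

\begin{proposition}\label{prop:code}
Let $a\ge1$ and $k\ge\max\{a,10\}$ be integers. There are an even integer $d>0$ and a code $V$ of length $m$ with
\[
d\le401ak^22^k,\qquad m\le\Big(1+\frac{35}a\Big)d,\qquad |V|\le2^{(2a^2+1002)k},
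\]
such that over every field there is a matrix on $V$ that is supported at distance $d$ and has defect at most $2ak^22^{-k}$.
\end{proposition}
\begin{proof}
Take $u$, $W$, $D_0$ and $B_s$ from Proposition~\ref{prop:shift}, and put
\[
h=a^2k,\qquad L=ak,\qquad v=\lfloor150k/a\rfloor,\qquad d=u(2hv+D_0).
\]
Take $V_0$ and $A=\sum_jA_j$ from Lemma~\ref{lem:antipodal}, and repeat every coordinate of $V_0$ exactly $uv$ times. Now $A_j$ is supported at distance $uv(2h-2j)$, and $\delta(A)\le2e^{-k}$. For $0\le j<L$ we have $2jv\le300k^2$, so $B_{2jv}$ is defined. By Lemma~\ref{lem:align}, the matrix
\[
\sum_{j=0}^{L-1}A_j\otimes B_{2jv}
\]
on $V=V_0\times W$ is supported at distance $d$. Its defect is at most
\[
2e^{-k}+ak(k+1)2^{-k}\le2ak^22^{-k}.
\]

It remains to check the parameters. We have $|V|=2^{2h-1+1002k}$, and $d$ is even because $u$ is. Since $k\ge a$, we have $149k/a\le v\le150k/a$, and so $298ak^2\le2hv\le300ak^2$. This gives $298auk^2\le d\le801auk^2\le401ak^22^k$. Finally,
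\[
m\le2huv+10100uk^2\le d+\frac{10100}{298a}\,d\le\Big(1+\frac{35}a\Big)d.\qedhere
\]
\end{proof}

\subsection{Comparing the tracial Haemers bound and the theta function}

We can now prove our main result. We have not tried to optimize the constant.

\begin{theorem}\label{thm:main}
Let $c=10^{-5}$. For every $0<\eps\le1$ and all $n$ sufficiently large in terms of $\eps$, there is an $n$-vertex graph $G$ with
\[
\vartheta(G)\le2+\eps,\qquad\cH_{tr}(G)\ge n^{c\eps^2},\qquad\cH_f(G;\F)\ge n^{c\eps^2}\ \text{ for every field }\F.
\]
\end{theorem}
\begin{proof}
Let $a=\lceil105/\eps\rceil$ and $k=\lfloor(\log_2n)/(3a^2)\rfloor$. For large $n$ we have $k\ge a\ge105$. Take $V$, $m$ and $d$ from Proposition~\ref{prop:code}. Then $|V|\le2^{3a^2k}\le n$ and $m\le(1+\eps/3)d$. By Lemma~\ref{lem:upper},
\[
\vartheta(G_d(V))\le\frac{2}{1-\eps/3}\le2+\eps.
\]
Obtain $G$ from $G_d(V)$ by adding $n-|V|$ vertices adjacent to all other vertices. This does not increase $\vartheta$, since the new vertices can be represented by the vector $z$ in its definition.

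By Corollary~\ref{cor:defect}, both $\cH_{tr}(G)$ and $\cH_f(G;\F)$ are at least
\[
\frac{2^k}{2ak^2}\ge\frac{n^{1/(3a^2)}}{4a(\log_2n)^2}.
\]
Since $a\le106/\eps$, we have $1/(3a^2)>2c\eps^2$. The right side therefore exceeds $n^{c\eps^2}$ for large $n$.
\end{proof}

Together with \eqref{eq:chain}, the theorem separates the two asymptotic parameters of the commuting operator model.

\begin{corollary}
The graphs of Theorem~\ref{thm:main} satisfy $\Theta_{qc}(G)\le2+\eps$, while each of $\overline\xi_{tr}(G)$, $\overline\xi_f(G)$, $\overline\chi_{qc,\infty}(G)$, $\overline\chi_{qc}(G)$ and $\overline\chi_q(G)$ is at least $n^{c\eps^2}$.
\end{corollary}

\begin{remark}\label{rem:sharp}
{\rm
a) The theorem fails at $\vartheta=2$. If $\vartheta(G)\le2$, then a strict vector coloring places the ends of every edge of $\overline G$ at antipodal points. So $\overline G$ is bipartite and $\cH_{tr}(G)\le2$.

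b) The exponent must tend to zero with $\eps$. The rounding argument of~\cite{KMS} gives $\overline\chi(G)\le n^{\eps/2+o(1)}$ whenever $\vartheta(G)\le2+\eps$. We leave open where the best exponent lies between the orders $\eps^2$ and $\eps$.
}
\end{remark}

\section{Tracial Haemers bound of Hamming graphs}\label{sec:hamming}

Proposition~\ref{prop:code} gives a lower bound within a polylogarithmic factor of the length, for special distances. Two further steps remove that factor and reach every even distance. The first is a supply of equidistant codes, proved in Appendix~\ref{app:equidistant}.

\begin{lemma}\label{lem:equidistant}
For every sufficiently large even $D$, there is a code of length $2D$ with at least $D/4$ words, any two of which are at distance $D$.
\end{lemma}

The second step squares the defect, at the price of using two distances.

\begin{lemma}\label{lem:square}
Let $A$ be a matrix on $V$ supported at distance $d_1$, and let $t\ge2$. There are matrices $P$ and $Q$ on $V^t$, supported at distances $(t-1)d_1$ and $td_1$ respectively, with $\delta(P+Q)\le\binom t2\delta(A)^2$.
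\end{lemma}
\begin{proof}
Let $A^{(i)}$ act as $A$ on the $i$-th tensor factor and as the identity on the others. Put
\[
P=\sum_{i=1}^t\prod_{j\ne i}A^{(j)},\qquad Q=-(t-1)\prod_{j=1}^tA^{(j)}.
\]
These matrices have the stated supports. Expand $P+Q$ as a multilinear polynomial in the commuting matrices $N_i=I-A^{(i)}$. The constant term is $t-(t-1)=1$, and the coefficient of each $N_i$ is $-(t-1)+(t-1)=0$. Hence the range of $I-P-Q$ lies in the sum of the ranges of the $N_iN_j$ with $i<j$. Each of these has dimension $\delta(A)^2|V|^t$.
\end{proof}

\begin{theorem}\label{thm:hamming}
Let $0<\eta\le1/2$, let $m$ be sufficiently large in terms of $\eta$, and let $d$ be even with $m/2\le d\le(1-\eta)m$. Then $G=\overline{H(m,d)}$ satisfies
\[
\frac{\eta m}{100}\le\cH_{tr}(G)\le\overline\xi_f(G)\le m+1,
\]
and $\cH_f(G;\F)\ge\eta m/100$ for every field $\F$. Moreover,
\[
\frac{\eta m}{100}\le\chi_{qc}(H(m,d))\le\chi_q(H(m,d))\le2d.
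\]
\end{theorem}
\begin{proof}
The bound $m+1$ is Lemma~\ref{lem:upper}, and the bound $2d$ is known (see~\cite[Eq.~(3)]{NKZ}). By \eqref{eq:chain} and Corollary~\ref{cor:defect}, it suffices to find, over every field, a matrix of defect at most $100/(\eta m)$ that is supported at distance $d$ on a code of length at most $m$. Indeed, padding with zeros identifies the graph of that code with an induced subgraph of $G$. Below, $\eta$ is fixed and $m\to\infty$.

Apply Proposition~\ref{prop:code} with $a=\lceil70/\eta\rceil$ and $k=\lceil\frac23\log_2m\rceil$. We obtain a code $V_1$ of length at most $(1+\eta/2)d_1$, where $d_1\le m^{2/3+o(1)}$ is even, and a matrix $A$ on it, supported at distance $d_1$, with $\delta(A)\le m^{-2/3+o(1)}$. Repeating all coordinates equally often scales the length and the distance together and leaves the defect unchanged. We may therefore arrange that
\[
\frac{\eta m}{10}\le d_1\le\frac{\eta m}{8}.
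\]
Put $t=\lfloor d/d_1\rfloor-1$ and $D=d-td_1$. Then $2\le t\le10/\eta$, the number $D$ is even, and $d_1\le D<2d_1$. Lemma~\ref{lem:square} gives $P$ and $Q$ on $V_1^t$ with $\delta(P+Q)\le m^{-4/3+o(1)}$.

Let $V_2$ and $V_3$ be the codes of Lemma~\ref{lem:equidistant} with distances $d_1$ and $D$. Let $B$ and $B'$ be the matrices $I-J$ on these codes, as in Example~\ref{ex:simplex}. By two applications of Lemma~\ref{lem:align}, the matrix
\[
(P\otimes B+Q\otimes I)\otimes B'
\]
on $V_1^t\times V_2\times V_3$ is supported at distance $td_1+D=d$. For large $m$, its defect is at most
\[
m^{-4/3+o(1)}+\frac4{d_1}+\frac4D\le m^{-4/3+o(1)}+\frac{80}{\eta m}\le\frac{100}{\eta m}.
\]
The length of the code is at most
\[
\Big(1+\frac\eta2\Big)td_1+2d_1+2D\le d+\frac{\eta m}2+4d_1\le d+\eta m\le m.\qedhere
\]
\end{proof}

\begin{thebibliography}{CMN{$^+$}07}

\bibitem[BC19]{BC}
B.~Bukh and C.~Cox.
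On a fractional version of Haemers' bound.
\emph{IEEE Transactions on Information Theory}, 65(6):3340--3348, 2019.

\bibitem[Bla13]{Bla}
A.~Blasiak.
\emph{A graph-theoretic approach to network coding}.
PhD thesis, Cornell University, 2013.

\bibitem[CMN{$^+$}07]{CMN}
P.~J. Cameron, A.~Montanaro, M.~W. Newman, S.~Severini, and A.~Winter.
On the quantum chromatic number of a graph.
\emph{Electronic Journal of Combinatorics}, 14(1), 2007.

\bibitem[GGL21]{GGL}
L.~Gao, S.~Gribling, and Y.~Li.
On a tracial version of Haemers bound.
arXiv preprint, July 2021.

\bibitem[GH20]{GH}
A.~Golovnev and I.~Haviv.
The (generalized) orthogonality dimension of (generalized) Kneser graphs: bounds and applications.
arXiv:2002.08580, 2020.

\bibitem[Hae79]{Hae}
W.~Haemers.
On some problems of Lov\'asz concerning the Shannon capacity of a graph.
\emph{IEEE Transactions on Information Theory}, 25(2):231--232, 1979.

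\bibitem[Hav18a]{Hav}
I.~Haviv.
On minrank and the Lov\'asz theta function.
arXiv:1802.03920, 2018.

\bibitem[Hav18b]{HavTop}
I.~Haviv.
Topological bounds on the dimension of orthogonal representations of graphs.
arXiv:1811.11488, 2018.

\bibitem[KMS98]{KMS}
D.~Karger, R.~Motwani, and M.~Sudan.
Approximate graph coloring by semidefinite programming.
\emph{Journal of the ACM}, 45(2):246--265, 1998.

\bibitem[KR86]{KR}
R.~V. Kadison and J.~R. Ringrose.
\emph{Fundamentals of the theory of operator algebras, Volume II}.
Academic Press, 1986.

\bibitem[Lov79]{Lov}
L.~Lov\'asz.
On the Shannon capacity of a graph.
\emph{IEEE Transactions on Information Theory}, 25(1):1--7, 1979.

\bibitem[LS08]{LS}
E.~Lubetzky and U.~Stav.
Non-linear index coding outperforming the linear optimum.
arXiv:0806.1919, 2008.

\bibitem[MMS17]{MMS}
K.~Matom\"aki, J.~Maynard, and X.~Shao.
Vinogradov's theorem with almost equal summands.
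\emph{Proceedings of the London Mathematical Society}, 115(2):323--347, 2017.

\bibitem[MR16]{MR}
L.~Man\v{c}inska and D.~E. Roberson.
Quantum homomorphisms.
\emph{Journal of Combinatorial Theory, Series B}, 118:228--267, 2016.

\bibitem[NKZ26]{NKZ}
Y.~Ning, J.~H. Koolen, and X.~Zhang.
On the smallest eigenvalues and quantum chromatic numbers of Hamming graphs and generalizations.
arXiv:2605.28402, 2026.

\bibitem[Pee96]{Pee}
R.~Peeters.
Orthogonal representations over finite fields and the chromatic number of graphs.
\emph{Combinatorica}, 16(3):417--431, 1996.

\bibitem[PSS{$^+$}16]{PSS}
V.~I. Paulsen, S.~Severini, D.~Stahlke, I.~G. Todorov, and A.~Winter.
Estimating quantum chromatic numbers.
\emph{Journal of Functional Analysis}, 270(6):2188--2222, 2016.

\bibitem[Zui19]{Zui}
J.~Zuiddam.
The asymptotic spectrum of graphs and the Shannon capacity.
\emph{Combinatorica}, 39:1173--1184, 2019.

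\end{thebibliography}

\appendix

\section{Equidistant codes with a prescribed distance}\label{app:equidistant}

We combine Paley's classical quadratic residue construction with the following theorem of Matom\"aki, Maynard and Shao~\cite{MMS}. For fixed $\theta>11/20$, every sufficiently large odd integer $N$ is a sum of three primes $p_i$ with $|p_i-N/3|\le N^\theta$. This theorem is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Lemma~\ref{lem:equidistant}]
Let $p$ be an odd prime. For $x\in\F_p$, form a word of length $2p$ with one block for each $y\in\F_p$. The block is $00$ if $y=x$, it is $10$ if $y-x$ is a nonzero square, and it is $01$ otherwise.

Let $x\ne x'$. The map $y\mapsto(y-x)/(y-x')$ is a bijection from $\F_p\setminus\{x,x'\}$ to $\F_p\setminus\{0,1\}$, so it takes a nonsquare value exactly $(p-1)/2$ times. Each such $y$ contributes $2$ to the distance between the words of $x$ and $x'$. The blocks $y=x$ and $y=x'$ contribute $1$ each, and the other blocks agree. We thus have $p$ words at pairwise distance $p+1$.

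For large even $D$, the theorem above, with $\theta=3/4$, gives $D-3=p_1+p_2+p_3$ with odd primes $p_i\ge D/4$. List $\lceil D/4\rceil$ words from each of the three corresponding codes, and concatenate the words in equal positions of the three lists. The resulting words have length $2(D-3)$ and pairwise distance $\sum_i(p_i+1)=D$. Appending six zeros gives length $2D$.
\end{proof}

\end{document}
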